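# On Mixed Memberships in Nearly Linear Time, Down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks are sparse and contain many overlapping communities. Provable algorithms for the mixed membership stochastic blockmodel (MMSB) either need dense graphs or run in high polynomial time, and all of them slow down as the number of communities $K$ grows. We give an algorithm, SignMM, for sparse assortative MMSB graphs with equal expected degrees. It (a) estimates the memberships all the way down to the Kesten–Stigum threshold, without pure nodes, and (b) runs in nearly linear time for every $K\le n^{1-\varepsilon}$. Its relative squared error is at most $1/\mathrm{SNR}+o(1)$, whatever the number of communities and the amount of overlap. This answers, for sparse graphs, a question of Hopkins and Steurer. The main idea is to use the graph to do arithmetic on all communities at once, before any of them has been found.

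## 1 Introduction

Nodes of a social or biological network usually belong to several communities, and the number of communities grows with the network. The standard model for such data is the MMSB [2]. Each node $i\in[n]$ has a probability vector $\theta_i$ over $K$ communities, stored as the $i$-th row of $\Theta$:

$$\theta_i\sim\mathrm{Dirichlet}(\alpha_0\pi),\qquad P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})\quad(i<j).$$

The probability vector $\pi$ gives the community sizes and $\alpha_0\ge0$ the overlap. The case $\alpha_0=0$ is the ordinary blockmodel. We study diagonal interactions on a constant background,

$$\rho B=\frac dn\Big(\mu\,\mathrm{diag}(\pi)^{-1}+(1-\mu)\mathbf 1\mathbf 1^T\Big),\qquad 0<\mu\le1. \tag{1}$$

Every node has expected degree about $d$, and the $K-1$ informative eigenvalues of the model equal

$$\lambda=\frac{\mu d}{1+\alpha_0}.$$

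The signal-to-noise ratio (SNR) is $\lambda^2/d$, and the Kesten–Stigum (KS) threshold is $\lambda^2=d$. When $d$ is constant the graph has $m=O(n)$ edges, so even writing down $K$ eigenvectors costs $K$ times as much as reading the input. Can the memberships be estimated in about the time needed to read the graph?

### 1.1 Prior work

The relevant algorithms fall into three groups.

**Methods based on pure nodes:** Mao, Sarkar and Chakrabarti [18] connected MMSB with diagonal $B$ to symmetric nonnegative matrix factorization (SNMF), and asked for a fast, provably consistent algorithm. Their GeoNMF needs nodes that belong to a single community, and its error bound needs $\rho\sqrt n\gg K^3\sqrt{\log n}$. Later simplex methods [15, 19] allow much sparser graphs, but still use pure nodes, growing degrees and $K$ eigenvectors. Bakshi et al. [5] avoid $K$ passes over the data, but work with a rank-$K$ approximation.

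**Moment methods:** Anandkumar et al. [4] use 3-star counts in place of pure nodes. For $B=I$ they need $d\gtrsim K(1+\alpha_0)^2$ and time $O(n^2K)$. The closest work to ours is by Hopkins and Steurer [14], who reach the KS threshold in model (1) with uniform $\pi$ and $K\le n^{o(1)}$. With $\delta=1-d/\lambda^2$, they obtain correlation $\delta^{O(1)}$ in time $n^{1/\mathrm{poly}(\delta)}$. They ask whether non-backtracking walks can make the time nearly linear [14, footnote 8].

**Methods for disjoint communities:** For $\alpha_0=0$ and fixed $K$, the threshold is attained in [1, 6, 20, 22], and in nearly linear time in [1, 22]. Chin et al. [9] treat growing $K$ in polynomial time. Macgregor [17] embeds a graph with only $O(\log K)$ vectors, provided its clusters have conductance $O(1/\log n)$.

### 1.2 Problem Statement and Contributions

We address two questions.

**Problem 1:** *Can mixed memberships be estimated in nearly linear time everywhere above the KS threshold?*

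**Problem 2:** *Can the running time and the accuracy both be made independent of $K$?*

The second question is the harder one. Power iteration yields a random combination of the communities. Known ways to separate such combinations use $K$ vectors, or rely on the nodes forming clusters, which mixed nodes do not.

**Sharp threshold:** SignMM works whenever $\lambda^2\ge(1+\varepsilon)d$, including at constant degree.

**Running time:** It takes time $\tilde O((1+\alpha_0)m)$ for all $K\le n^{1-\varepsilon}$. For polylogarithmic degrees this is $\tilde O(n)$.

**Accuracy:** Its relative squared error is at most $d/\lambda^2+o(1)$, so it is consistent as soon as the SNR diverges. For heavy overlap, this bound nearly matches an oracle lower bound.

## 2 Recovery and Optimality

Let $s=1+\alpha_0$. Guessing $\pi$ for a node has mean squared error $\sigma^2=\mathrm E\|\theta_i-\pi\|_2^2=(1-\|\pi\|_2^2)/s$.

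**Definition 2.1.** The relative error of an estimator is
$$\mathrm{Err}(\hat\Theta)=\frac{1}{n\sigma^2}\,\mathrm E\min_{\Pi}\|\hat\Theta-\Theta\Pi\|_F^2,$$
where $\Pi$ ranges over permutation matrices. The trivial guess has error $1$.

**Theorem 2.1 (Recovery above the KS threshold).** Fix $\varepsilon>0$. In model (1), suppose that
$$2\le K\le n^{1-\varepsilon},\qquad \varepsilon\le K\pi_a\le1/\varepsilon\ \text{ for all }a,\qquad d\le e^{(\log n)^{1/4}},\qquad \lambda^2\ge(1+\varepsilon)d .$$
Given $A,K,\alpha_0,d,\mu$, SignMM uses $O\big(s(m+n)\log^{16}n\big)$ arithmetic operations and returns a membership matrix with
$$\mathrm{Err}(\hat\Theta)\le\frac d{\lambda^2}+O\Big(\frac1{\log n}\Big).$$
The implied constants depend only on $\varepsilon$. Each row of $\hat\Theta$ is returned as a sparse vector plus a multiple of $\mathbf 1$.

Deleting edges independently lowers $d$ and preserves the model. So denser graphs can be thinned to degree $e^{(\log n)^{1/4}}$, which gives the following result for the SNMF factor of [18].

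**Corollary 2.2.** Let $B=I$, $\pi$ be uniform, $K\le n^{1-\varepsilon}$ and $\alpha_0\le(\log n)^{O(1)}$. If $n\rho/(Ks^2)\to\infty$, then $W=\sqrt\rho\,\Theta$ can be estimated with vanishing relative mean squared error in time $\tilde O(m+n)$.

The bound $d/\lambda^2$ cannot be improved by much in general.

**Theorem 2.3 (Oracle lower bound).** In the setting of Theorem 2.1, let $\pi$ be uniform and $\gamma=\alpha_0/K>2$. Every estimator of $\theta_i$ that is given $A$ and all the other rows of $\Theta$ satisfies
$$\mathrm E\|\hat\theta_i-\theta_i\|_2^2\ge\frac{1-2/\gamma-o(1)}{1+\lambda^2/d}\,\sigma^2 .$$

The threshold cannot be lowered in general either: for two equal disjoint communities, recovery below it is impossible [21]. Hopkins and Steurer conjecture that it is the computational threshold for MMSB in their range of parameters. We do not claim that it is optimal for $K\gg\sqrt n$, where polynomial-time algorithms can cross it when $\alpha_0=0$ [9].

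## 3 Nearly linear time inference for MMSB

The algorithm rests on three observations.

First, a vector indexed by nodes implicitly stores one number per community, namely its regression coefficient on that community. We call the vector a *register* and these $K$ numbers its *content*. The content cannot be read, but adding registers adds their contents. By the form of the third Dirichlet moment, weighted 3-star counts *multiply* contents coordinatewise, in linear time.

Second, multiplication adds noise, but above the KS threshold this noise can be removed. We center the stars at a small held-out group of nodes, which makes the noise a sum of independent terms. Walks of length $\ell$ through the rest of the graph then multiply the content by $\lambda^\ell$ and this noise by only about $d^{\ell/2}$. The held-out groups together contain $o(n)$ nodes, so the threshold is unaffected.

Third, with addition and multiplication we can run one program in all $K$ coordinates simultaneously. Our program gives each community a random binary name. Then $\theta_i$ is a function on names, and products of name bits give its Fourier coefficients. A sparse Fourier transform recovers it from $\tilde O(s)$ coefficients.

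**Parameters.** Put $N=n/K$ and
$$L=\lceil\log^2n\rceil,\quad \ell_1=\lceil(\log n)^{0.3}\rceil,\quad \ell_2=\lceil(\log n)^{0.7}\rceil,\quad V=e^{(\log n)^{0.6}},\quad r=\Big\lceil\frac{6\log n}{\log N}\Big\rceil .$$
Hold out $T=\lceil\log^5n\rceil$ disjoint groups of $n'=\lfloor n/(T\log n)\rfloor$ nodes. The other $n_0$ nodes form the *core* $\mathcal C$. Let $\lambda_0=\lambda n_0/n$ and $q=dn/(\lambda^2n_0)$.

**Registers.** A register is a real or complex vector $v$ indexed by $\mathcal C$. Write $\bar v$ for the average of its entries and $Jv=v-\bar v\mathbf 1$. Its content is
$$c(v)=\bar v\,\mathbf 1+\frac{s}{n_0}\,\mathrm{diag}(\pi)^{-1}\Theta_{\mathcal C}^T\,Jv ,$$
so that $\pi^Tc(v)=\bar v$. Products of $K$-vectors are always coordinatewise.

**Stars.** Given an unused group $U$, define for $i\in\mathcal C$
$$\mathrm{Lin}(v)_i=\frac{n}{n'\lambda\lambda_0}\sum_{j\in U}A_{ji}\sum_{k}A_{jk}(Jv)_k,\qquad \mathrm{Bil}(v,v')_i=\frac{n}{n'\lambda_0^2}\sum_{j\in U}A_{ji}\sum_{k,l}A_{jk}A_{jl}(Jv)_k(Jv')_l .$$
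The inner sums are over core nodes such that $i,k,l$ are distinct. Successive calls use new groups. Calls made in parallel share a group.

**Walks.** Let $M_\ell$ be the matrix of counts of non-backtracking walks of length $\ell$ in the core, divided by $\lambda_0^\ell$. Let $\mathrm{clip}_t$ reduce the modulus of each entry to at most $t$. Define
$$\mathrm{Amp}_{\ell,t}(w)=J\,\mathrm{clip}_t(M_\ell Jw),\qquad \mathrm{Relay}(v)=\bar v\mathbf 1+\mathrm{Amp}_{\ell_1,\;V+\|v\|_\infty/\log n}\big(\mathrm{Lin}(v)\big).$$
Relay reduces noise, but distorts the content by a fixed matrix that depends on the core. The routine $\mathrm{Solve}(w)$ undoes this distortion. It starts from $v=w$, performs $v\leftarrow w+v-\mathrm{Relay}(v)$ a total of $r$ times, and returns $v$.

**Algorithm 1: SignMM**

1. Run RandomSign $L$ times in parallel, obtaining registers $v^1,\dots,v^L$.
2. Let $b=\lceil\log_2(sL^4)\rceil$. Draw $10L+1$ independent uniform pairs $(\Gamma,z)\in\mathbb F_2^{b\times L}\times\mathbb F_2^L$. The *queries* are the vectors $u=\Gamma^Tw+z+t$ with $w\in\mathbb F_2^b$ and $t\in\{0,e_1,\dots,e_L\}$.
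3. For all queries in parallel, form the $\odot$-product $v_u$ of the registers $v^l$ with $u_l=1$. The empty product is $\mathbf 1$.
4. Set $x_i(u)=\bar v_u+(1-q)\big(M_{\ell_2}J\,\mathrm{Lin}(v_u)\big)_i$ for $i\in\mathcal C$, and $x_i(u)=\bar v_u$ for $i\notin\mathcal C$.
5. Let $X_i$ be the Euclidean projection of $\mathrm{Decode}(x_i)$ onto $\{x\ge0,\ \sum_\nu x(\nu)\le1\}$. These are the rows of a sparse matrix $X$ with columns indexed by $\mathbb F_2^L$.
6. Keep the $K$ columns of $X$ with largest Euclidean norm. Add a constant to each row so that it sums to one, and return the result.

**Algorithm 2: The product $v\odot v'$**

1. Compute $w=\mathrm{Bil}(v,v')$ and $y=\frac sd\,\bar w\,\mathbf 1+\frac{s+1}{2\lambda}\mathrm{Amp}_{\ell_1,\infty}(w)$.
2. Set $y\leftarrow\mathrm{Solve}(y)+\bar v\,v'+\bar v'\,v-\bar v\bar v'\,\mathbf 1$.
3. Repeat $y\leftarrow\mathrm{Solve}(\mathrm{Relay}(y))$ a total of $\lceil\log n\rceil$ times, and return $y$.

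**Algorithm 3: RandomSign**

Start from $v=0$, perform $L$ rounds of the following steps, and return $v$.

1. Draw standard Gaussians $z_0\in\mathbb R$ and $z\in\mathbb R^{\mathcal C}$. Set $y=\mathbf 1+\sqrt{-1}\,\big(V^7N^{-1/2}z_0\mathbf 1+\mathrm{Amp}_{\ell_2,V}(V^7z)\big)$.
2. Repeat $y\leftarrow y\odot y$ a total of $k_0=\lceil\log_2(\sqrt N/V^6)\rceil$ times.
3. Set $v\leftarrow v+\mathrm{Re}(y)/10$.
4. Repeat $v\leftarrow v\odot\frac12(3\cdot\mathbf 1-v\odot v)$ a total of $\lceil2\log n\rceil$ times.

**Algorithm 4: Decode$(x)$**

1. For each pair $(\Gamma,z)$, compute by the fast Walsh–Hadamard transform
$$Z_t(y)=2^{-b}\sum_w(-1)^{w\cdot y}\,x(\Gamma^Tw+z+t),\qquad y\in\mathbb F_2^b .$$
2. For each $y$, define $\nu\in\mathbb F_2^L$ by $\nu_l=1$ if and only if $Z_{e_l}(y)Z_0(y)<0$. If $\Gamma\nu=y$, assign $\nu$ the value $(-1)^{z\cdot\nu}Z_0(y)$. Unassigned names have value $0$.
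3. Return the coordinatewise median of the $10L+1$ resulting sparse vectors.

**Remark 3.1.** Several ingredients are borrowed. Node splitting appears in [4, 18], 3-stars in [4], and fresh samples for each step of a power iteration in [11]. Step 4 of Algorithm 3 is the Newton–Schulz sign iteration. Separating the coordinates of an algebra by random signs is the idea behind [7]. Algorithm 4 is a standard combination of [13] and [8]. The new part is the noise-resistant arithmetic on contents, and its use to name the communities. The parameters are chosen for the proof, and we make no claim of practical efficiency.

## 4 Analysis

We follow the algorithm from the walks up to the decoder. The appendix contains all proofs. The hypotheses of Theorem 2.1 are in force and $n$ is large. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$, so polynomially many such events can be intersected.

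Put $D=dL$. The hypotheses give $1\le\lambda_0\le d$, $s\le\sqrt d$, $n/n'=D^{O(1)}$ and $P_{ij}=O(d/N)$. The scales are separated as follows:
$$D=e^{o(\ell_1)},\qquad D^{O(\ell_1)}=V^{o(1)},\qquad V=e^{o(\ell_2)},\qquad D^{O(\ell_2)}=n^{o(1)},\qquad N\ge n^{\varepsilon}. \tag{2}$$

**Concentration of walks.** Let $S_\ell$ be defined like $M_\ell$, but with self-avoiding walks. Call $i\in\mathcal C$ *regular* if every non-backtracking core walk from $i$ of length at most $2\ell_2$ is self-avoiding. Put
$$G_\ell=\frac s{n_0}\,\mathrm{diag}(\pi)^{-1}\Theta_{\mathcal C}^TJS_\ell J,\qquad H_\ell=\mathbf 1\pi^T+G_\ell\Theta_{\mathcal C}.$$
Thus $c(JS_\ell Jw)=G_\ell w$.

**Lemma 4.1.** W.o.p., for all $a\in[K]$ and $\ell\in\{\ell_1,\ell_2\}$:

- (a) the core has maximum degree at most $D$, and $\sum_{i\in\mathcal C}\theta_{ia}=n_0\pi_a+O(\sqrt{NL})$;
- (b) $\sum_{i\text{ irregular}}\theta_{ia}\le n^{o(1)}$;
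- (c) for regular $i$, the $i$-th rows of $M_\ell$ and $S_\ell$ agree and have Euclidean norm at most $(1+\varepsilon)^{-\ell/3}$;
- (d) $\|H_\ell-I\|_2\le N^{-1/3}$.

The next three statements are conditional on such a core. Input registers may depend arbitrarily on the core, on groups already used and on earlier random choices.

**Noise reduction.** Passing a register through a new group and a walk leaves, up to a small error, a vector that depends only on its content.

**Lemma 4.2.** Let $\ell\in\{\ell_1,\ell_2\}$. W.o.p., for every regular $i$,
$$\Big|\big(M_\ell J\,\mathrm{Lin}(v)-S_\ell J\Theta_{\mathcal C}\,c(v)\big)_i\Big|\le(1+\varepsilon)^{-\ell/4}\|v\|_\infty .$$

**Multiplication of contents.** Call a register *clean* if $\|v\|_\infty\le V^2$ and $\|c(v)\|_\infty\le2$. Let $\Delta=V^5/\sqrt N$.

**Theorem 4.3.** If $v$ and $v'$ are clean, then w.o.p.
$$\|c(v\odot v')-c(v)\,c(v')\|_\infty\le\Delta\qquad\text{and}\qquad\|v\odot v'\|_\infty\le V^2/2 .$$

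**Naming of communities.** The error in Theorem 4.3 is small in every coordinate, so each community can be followed separately.

**Theorem 4.4.** W.o.p. the registers $v^1,\dots,v^L$ are clean, and there are distinct names $\nu^1,\dots,\nu^K\in\mathbb F_2^L$ such that $|c(v^l)_a-(-1)^{\nu^a_l}|\le7\Delta$ for all $a$ and $l$.

**Recovery of $\Theta$.** Let $\Phi$ have rows $\phi_i=\theta_i-\pi$, for $i\in\mathcal C$. Define
$$f_i=\pi+(1-q)(S_{\ell_2}\Phi)_i\quad(i\in\mathcal C),\qquad f_i=\pi\quad(i\notin\mathcal C).$$
This estimator uses the true memberships of the nodes $\ell_2$ steps from $i$. Nevertheless, step 4 of SignMM approximates its Fourier coefficients.

**Lemma 4.5.** We have $\mathrm E\|f_i-\pi\|_2^2\le2\sigma^2$ for all $i$, and
$$\frac1n\sum_i\mathrm E\|f_i-\theta_i\|_2^2\le\Big(\frac d{\lambda^2}+O\Big(\frac1{\log n}\Big)\Big)\sigma^2 .$$

**Lemma 4.6.** Let $f=p+h$ be a fixed real function on $\mathbb F_2^L$ with $\|p\|_1\le1$. W.o.p. over the pairs $(\Gamma,z)$, the following holds. Whenever $|x(u)-\sum_\nu f(\nu)(-1)^{u\cdot\nu}|\le\zeta$ for all queries $u$,
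$$\|\mathrm{Decode}(x)-f\|_\infty\le\zeta+10(L+1)\big(2^{-b}+2^{-b/2}\|h\|_2\big).$$

## 5 Conclusions

In sparse graphs from model (1), mixed memberships can be estimated down to the KS threshold in nearly linear time. Neither the time nor the error bound depends on the number of communities. The proof assumes that the scalar parameters are known and that the informative eigenvalues are equal. Extending it to general $B$, including general diagonal $B$, and to polynomially large degrees near the threshold remains open.

# Appendix

In Sections A–C we write $\Theta$ for $\Theta_{\mathcal C}$. Error terms are in the sup norm for vectors and in the spectral norm for matrices.

## A Concentration of walks in the core

We use three standard facts.

*Bernstein's inequality* [23]. Let $X_j$ be independent scalars, or matrices of dimension at most $n$, with $\|X_j\|\le R$. If $\|\sum\mathrm EX_jX_j^*\|$ and $\|\sum\mathrm EX_j^*X_j\|$ are at most $\tau$, then w.o.p. $\|\sum(X_j-\mathrm EX_j)\|=O(\sqrt{\tau L}+RL)$.

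*Truncation.* A sum of independent Bernoulli variables with mean $O(d)$ exceeds $D$ with probability at most $e^{-L}$. Since $n^{O(\ell_2)}=e^{o(L)}$, discarding the event that a degree exceeds $D$ has a negligible effect on every expectation below.

*Dirichlet moments.* Let $\phi=\theta-\pi$. Then $\Sigma=\mathrm E\phi\phi^T=(\mathrm{diag}(\pi)-\pi\pi^T)/s$. If $\pi^Tf=\pi^Tg=\pi^Th=0$, then
$$\mathrm E(\phi^Tf)(\phi^Tg)(\phi^Th)=\frac{2\,\pi^T(fgh)}{s(s+1)}.$$

By (1), $P_{ij}=\frac dn\big(1+\mu\,\phi_i^T\mathrm{diag}(\pi)^{-1}\phi_j\big)$. Averaging over $\theta_j$ alone therefore gives
$$n\mathrm E_jP_{ij}=d,\qquad n\mathrm E_j[P_{ij}\phi_j]=\lambda\phi_i, \tag{3}$$
and, when $\pi^Tg=\pi^Th=0$,
$$n\mathrm E_j\big[P_{ij}(\phi_j^Tg)(\phi_j^Th)\big]=\frac ds\,\pi^T(gh)+\frac{2\lambda}{s+1}\,\phi_i^T(gh). \tag{4}$$

**Proof of Lemma 4.1.**

(a) By (3), each degree is binomial with mean at most $d$. The column sums follow from Bernstein's inequality.

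We record some consequences of (a). The mean $\bar\theta$ of the rows of $\Theta$ satisfies $\|\bar\theta-\pi\|_\infty=O(\sqrt{L/N}/K)$. Also $\|\Theta\|_2^2=O(N)$, and $M_\ell,S_\ell$ have row sums and spectral norms at most $D^\ell$. Hence
$$\text{each row of }G_\ell\text{ has 1-norm at most }D^{O(\ell)}\text{ and 2-norm at most }D^{O(\ell)}/\sqrt N. \tag{5}$$
Finally, given $\Theta$, a node with any membership vector has expected degree into the core at most $d\,(n_0/n)(1+O(\sqrt{L/N}))\le d$.

(b) An irregular node $i$ is the root of a *lasso*: a core path $i=i_0,\dots,i_t$ with $t<2\ell_2$, together with one more edge from $i_t$ back to the path. Give this lasso weight $\theta_{ia}$. By (3), the expected total weight of all lassos is at most
$$\sum_{t<2\ell_2}n^{t+1}\pi_a\,(d/n)^t\cdot t\cdot O(d/N)\le w_0:=D^{O(\ell_2)} .$$

We use the disjointness argument of [10]. Sum the product of the weights over all ordered $L$-tuples of vertex-disjoint lassos. By independence, this sum has mean at most $w_0^L$. Weights are at most $1$, so a vertex-disjoint family of total weight $L+ew_0$ or more would make the sum at least $(ew_0)^L$. This has probability at most $e^{-L}$.

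Now choose one lasso for each irregular node. By (a), each meets at most $D^{O(\ell_2)}$ of the others, so they split into $D^{O(\ell_2)}$ vertex-disjoint families. This proves (b).

(c) The rows agree by the definition of regularity. Two different paths of length at most $\ell$ from $i$ to the same node would contain a lasso rooted at $i$. So the row equals $\lambda_0^{-\ell}$ times the indicator of the nodes at distance $\ell$ from $i$.

Let $k_t$ be the number of nodes at distance $t$ from $i$. Given $\Theta$ and the first $t$ levels of a breadth-first search, $k_{t+1}$ is a sum of independent Bernoulli variables with mean at most $dk_t$. By the Chernoff bound, $\sqrt{k_{t+1}}\le\sqrt{dk_t}+\sqrt L$ with probability at least $1-e^{-L}$. Hence $\sqrt{k_\ell}\le d^{\ell/2}(1+\ell\sqrt L)\le Dd^{\ell/2}$. The claim follows from $\lambda_0^2\ge(1+\varepsilon-o(1))d$ and (2).

(d) We average over random layers, as in color-coding [3]. Fix disjoint sets $U_0,\dots,U_\ell\subset\mathcal C$ of size $n_1=\lfloor n_0/(\ell+1)\rfloor$. Put
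$$Y_i=\theta_i\ \ (i\in U_0),\qquad Y_i=\sum_{j\in U_{t-1}}A_{ij}Y_j\ \ (i\in U_t),\qquad F_t=\sum_{i\in U_t}\theta_iY_i^T .$$
Reveal the layers in order, each with its edges to the previous layer. W.o.p. the revealed degrees are at most $D$ and the memberships in each layer have column sums $O(N)$. In that case $\|Y_j\|_1\le D^{t-1}$ on $U_{t-1}$, and $\sum_{j\in U_{t-1}}Y_{ja}=O(ND^{t-1})$ for all $a$.

Given the earlier layers, the terms of $F_t$ are independent. By (3), their sum has mean $(n_1/n)RF_{t-1}$, where
$$R=d\,\pi\mathbf 1^T+\lambda(I-\pi\mathbf 1^T).$$
After truncation, $\|Y_i\|_1\le D^t$. Since $yy^T\preceq\|y\|_1\mathrm{diag}(y)$ for $y\ge0$,
$$\mathrm E\|Y_i\|_2^2\,\theta_i\theta_i^T\preceq D^{2t}\mathrm{diag}(\pi),\qquad \mathrm E\|\theta_i\|_2^2\,Y_iY_i^T\preceq D^t\mathrm{diag}(\mathrm EY_i).$$
Both have norm $O(D^{2t}/K)$, because $\mathrm EY_{ia}=(d/n)\sum_jY_{ja}$. Bernstein's inequality gives
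$$F_t=(n_1/n)RF_{t-1}+O(D^t\sqrt{NL}),\qquad F_0=n_1(\pi\pi^T+\Sigma)+O(\sqrt{NL}).$$
As $\|R^t\|_2=O(d^t)$, w.o.p.
$$F_\ell=n_1(n_1/n)^\ell\big(d^\ell\pi\pi^T+\lambda^\ell\Sigma\big)+O\big(D^{O(\ell)}\sqrt N\big). \tag{6}$$

Now choose the layers uniformly at random. A given self-avoiding walk visits $U_0,\dots,U_\ell$ in order with probability
$$p_\ell=\frac{n_1^{\ell+1}}{n_0(n_0-1)\cdots(n_0-\ell)}=\Big(\frac{n_1}{n_0}\Big)^{\ell+1}\big(1+O(\ell^2/n)\big)\ge D^{-O(\ell)} .$$
So the average of $F_\ell$ over the layers is $p_\ell\lambda_0^\ell\,\Theta^TS_\ell\Theta$. By Markov's inequality, w.o.p. (6) fails for at most a $1/n$ fraction of the choices. For these, $\|F_\ell\|_2\le nD^\ell$ by (a). Therefore
$$\Theta^TS_\ell\Theta=n_0\big((d/\lambda)^\ell\pi\pi^T+\Sigma\big)+O\big(D^{O(\ell)}\sqrt N\big).$$

We have $J\Theta=\Theta(I-\mathbf 1\bar\theta^T)$ and $\|\mathbf 1(\bar\theta-\pi)^T\|_2=O(\sqrt{L/N})$. Hence $\Theta^TJS_\ell J\Theta=n_0\Sigma+O(D^{O(\ell)}\sqrt N)$. Since $s\,\mathrm{diag}(\pi)^{-1}\Sigma=I-\mathbf 1\pi^T$, we get $\|H_\ell-I\|_2\le D^{O(\ell)}/\sqrt N\le N^{-1/3}$. ∎

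## B Correctness of multiplication

Condition on the core and on everything that precedes the current call. The nodes of the new group, together with their edges to the core, are then i.i.d. For a content $g$, write $\tilde g=g-(\pi^Tg)\mathbf 1$.

**Lemma B.1.** Let $g=c(v)$ and $g'=c(v')$. Consider either of the two cases

- $w=\mathrm{Lin}(v)$, with $w^*=\Phi g$ and $Z=\|v\|_\infty$;
- $w=\mathrm{Bil}(v,v')$, with $w^*=\frac ds\,\pi^T(\tilde g\tilde g')\mathbf 1+\frac{2\lambda}{s+1}\Phi(\tilde g\tilde g')$ and $Z=\|v\|_\infty\|v'\|_\infty$.

For every vector $y$ determined by the core, w.o.p.
$$|y^T(w-w^*)|\le D^{O(1)}Z\big(\|y\|_2+\|y\|_1/N\big).$$

*Proof.* For $j\in U$, the definition of the content gives $\sum_{k\in\mathcal C}P_{jk}(Jv)_k=\lambda_0\,\phi_j^Tg$. The edges of a star are distinct, hence independent given $\theta_j$. So $\mathrm Ew_i$ is obtained by replacing $A$ with $P$ and averaging over $\theta_j$.

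If we then add the terms with coinciding indices, (3) and (4) give exactly $w^*_i$. Each added term has a repeated factor $P_{jk}=O(d/N)$. Since $\sum_kP_{jk}\le d$ and $n\mathrm E_jP_{ji}=d$, it follows that $\|\mathrm Ew-w^*\|_\infty\le D^{O(1)}Z/N$.

Next write $y^Tw=\sum_{j\in U}X_j$. When $j$ has at most $D$ neighbors in the core, Cauchy–Schwarz gives
$$|X_j|^2\le D^{O(1)}Z^2\sum_iA_{ji}|y_i|^2 .$$
So after truncation, both $\max_j|X_j|^2$ and $\sum_j\mathrm E|X_j|^2$ are at most $D^{O(1)}Z^2\|y\|_2^2$. Bernstein's inequality completes the proof. ∎

**Proof of Lemma 4.2.** Apply Lemma B.1 with $y=JS_\ell e_i$, noting that $J\Phi=J\Theta$. By Lemma 4.1, $\|y\|_2\le(1+\varepsilon)^{-\ell/3}$ and $\|y\|_1\le2D^\ell$. The claim follows from (2). ∎

Lemma 4.1(b) shows that there are at most $Kn^{o(1)}$ irregular nodes. Also $c(Jy)_a=\frac{s}{n_0\pi_a}\sum_i(\theta_{ia}-\bar\theta_a)y_i$. Consequently,
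$$\|c(Jy)\|_\infty\le n^{o(1)}/N\quad\text{if $y$ is supported on irregular nodes and }\|y\|_\infty\le n^{o(1)}. \tag{7}$$

**Proof of Theorem 4.3.** We drop the subscript $\ell_1$ from $S$, $G$ and $H$. By (5), $\|H\|_{\infty\to\infty}\le V^{o(1)}$.

*Step 1: Relay.* Let $y$ be a register with content $g$, where $\|g\|_\infty\le\sqrt V$ and $\|y\|_\infty\le V^5$. Then $\|SJ\Theta g\|_\infty\le2D^{\ell_1}\sqrt V\le V$. By Lemma 4.2, the clipping in $\mathrm{Relay}(y)$ changes no regular entry.

The clipped vector therefore differs from $SJ\,\mathrm{Lin}(y)$ only at irregular nodes. The difference is at most $n^{o(1)}$, by Lemma B.1 applied to coordinate vectors. Now use (7), and apply Lemma B.1 to the rows of $G$ using (5). This gives
$$c(\mathrm{Relay}(y))=Hg+O\Big(\frac{V^{o(1)}(1+\|y\|_\infty)}{\sqrt N}\Big),\qquad\|\mathrm{Relay}(y)\|_\infty\le3V+\frac{2\|y\|_\infty}{\log n}. \tag{8}$$
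The second bound is forced by the clipping.

*Step 2: Solve.* Write $\eta$ for any quantity bounded by $V^{4+o(1)}/\sqrt N$. Suppose that $\|w\|_\infty\le V^{4+o(1)}$ and $c(w)=Hg+O(\eta)$, with $\|g\|_\infty=O(1)$.

We have $r=O(1)$. By (8) and induction, the $t$-th iterate of $\mathrm{Solve}(w)$ has sup norm $O(V+\|w\|_\infty)$ and content
$$g-(I-H)^{t+1}g+O(\eta).$$
This content has sup norm at most $V^{o(1)}$, so Step 1 applies at each iteration. By Lemma 4.1(d), $\|(I-H)^{r+1}g\|_\infty\le n^{-2}\|g\|_2=O(1/n)$. Hence
$$c(\mathrm{Solve}(w))=g+O(\eta),\qquad\|\mathrm{Solve}(w)\|_\infty=O(V+\|w\|_\infty). \tag{9}$$

*Step 3: the product.* Let $v,v'$ be clean with contents $g,g'$, and let $w=\mathrm{Bil}(v,v')$. Apply Lemma B.1, with $Z\le V^4$, to the coordinate vectors, to $\mathbf 1/n_0$ and to the rows of $G$. This gives $\|w\|_\infty\le V^{4+o(1)}$ and
$$\frac sd\,\bar w=\pi^T(\tilde g\tilde g')+O(\eta),\qquad\frac{s+1}{2\lambda}\,Gw=G\Theta(\tilde g\tilde g')+O(\eta).$$

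By (7), the register formed in line 1 of Algorithm 2 has content $H(\tilde g\tilde g')+O(\eta)$, and its sup norm is at most $V^{4+o(1)}$. The linear terms in line 2 have content exactly $gg'-\tilde g\tilde g'$. So by (9), after line 2 the content is $gg'+O(\eta)$ and the sup norm is at most $V^{4+o(1)}$.

By (8) and (9), each repetition of line 3 changes the content by $O(\eta)$, and leaves sup norm at most
$$O\big(V+\|y\|_\infty/\log n\big)\le\tfrac12\max(V^2,\|y\|_\infty).$$
After $\lceil\log n\rceil$ repetitions, the sup norm is at most $V^2/2$ and the total error is $O(\eta\log n)\le\Delta$. ∎

## C Correctness of the names

**Proof of Theorem 4.4.** We assume throughout that each product of clean registers satisfies Theorem 4.3, which holds w.o.p. The bounds below show inductively that every register passed to $\odot$ is clean.

*Step 1: the Gaussian seed.* Write $G=G_{\ell_2}$ and $H=H_{\ell_2}$, and put
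$$\xi=V^7\big(N^{-1/2}z_0\mathbf 1+Gz\big).$$
Given the core and all earlier rounds, $\xi$ is a centered Gaussian vector. By (5), w.o.p. $\|\xi\|_\infty\le n^{o(1)}/\sqrt N$. For $f\in\mathbb R^K$, Lemma 4.1(d) gives
$$\tfrac12\|f\|_2\le\|H^Tf\|_2\le|\mathbf 1^Tf|+O(\sqrt N)\,\|G^Tf\|_2 .$$
Since $\mathrm{Var}(f^T\xi)=V^{14}\big((\mathbf 1^Tf)^2/N+\|G^Tf\|_2^2\big)$, we obtain $\mathrm{Cov}(\xi)\succeq\Omega(V^{14}/N)\,I$.

Let $\psi=2^{k_0}\xi$. It is the sum of an isotropic Gaussian of variance $\Omega(V^2)$ and an independent vector. So for $a\ne a'$, the pair $(\psi_a,\psi_{a'})$, read as two angles, is within $o(1)$ of uniform in total variation.

*Step 2: squaring.* By Lemma 4.1(c) and (2), w.o.p. the clipping in line 1 of Algorithm 3 changes no regular entry. By (7), $y$ is then clean, with content
$$\mathbf 1+\sqrt{-1}\,\xi+O(n^{o(1)}/N)=\exp(\sqrt{-1}\,\xi)+O(n^{o(1)}/N).$$

Let $\delta_t$ be the sup distance between the content after $t$ squarings and $\exp(\sqrt{-1}\,2^t\xi)$. Then $\delta_0\le\Delta$ and $\delta_{t+1}\le\delta_t(2+\delta_t)+\Delta$. As long as $\delta_t\le1/k_0$, this implies $\delta_{t+1}+\Delta\le(2+1/k_0)(\delta_t+\Delta)$. By induction, $\delta_t\le4\cdot2^t\Delta=O(1/V)$ for all $t\le k_0$. Thus line 3 adds $\cos(\psi_a)/10+O(1/V)$ to coordinate $a$ of $c(v)$.

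*Step 3: rounding.* Each repetition of line 4 maps a coordinate $x$ to $F(x)=x(3-x^2)/2$, with error at most $2\Delta$. The odd function $F$ satisfies
$$|F|\le1\ \text{ on }[-1.2,1.2],\qquad F(x)\ge\tfrac{11}8x\ \text{ on }[0,\tfrac12],\qquad|1-F(x)|\le\tfrac58|1-x|\ \text{ on }[\tfrac12,1.2].$$
The last bound follows from $1-F(x)=(1-x)^2(2+x)/2$.

So all coordinates stay in $[-1.2,1.2]$. A coordinate that enters line 4 with $|x|\ge0.001$ reaches modulus $1/2$ in $O(1)$ steps, and leaves within $7\Delta$ of $\mathrm{sign}(x)$. From then on, it ends every round within $7\Delta$ of the same sign.

*Step 4: every bit is set, and the names differ.* Let $x$ be coordinate $a$ at the start of a round. By Step 1, $|x+\cos(\psi_a)/10|\ge0.002$ with conditional probability at least $1/2$. So with probability at least $1-2^{-L}$, this happens in some round.

For $a\ne a'$, the first round of a run has $\cos\psi_a\ge1/2$ and $\cos\psi_{a'}\le-1/2$ with probability at least $1/10$. In that case the two coordinates receive opposite signs. Given the core, these events depend only on the Gaussians, so they are independent across the $L$ runs. The two names therefore differ w.o.p. A union bound finishes the proof. ∎

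## D Accuracy of the inferred memberships

**Proof of Lemma 4.5.** This is the classical second moment computation [16]. Let $i\in\mathcal C$, $\ell=\ell_2$ and $h=(S_\ell\Phi)_i$. Applying (3) along each path gives $\mathrm E\,h^T\phi_i=(1-O(\ell^2/n))\sigma^2$.

Expand $\|h\|_2^2$ over pairs of paths from $i$. Let $Y$ be the contribution of the pairs that share their first $k$ edges, for some $0\le k\le\ell$, and are otherwise vertex-disjoint. Using (3), integrate along the two branches from their ends, and along the common part from the root. This yields
$$\mathrm EY\le\lambda_0^{-2\ell}\sum_{k=0}^{\ell}n_0^{2\ell-k}\Big(\frac dn\Big)^k\Big(\frac\lambda n\Big)^{2(\ell-k)}\sigma^2=\sigma^2\sum_{k=0}^{\ell}q^k\le\frac{\sigma^2}{1-q}.$$

If $i$ is regular, then $\|h\|_2^2=Y$. By Lemma 4.1(b) and symmetry, $i$ is irregular with probability at most $n^{o(1)}/N$. After truncation, $\|h\|_2^2$ and $|Y|$ are $O(D^{2\ell})$. So $\mathrm E\|h\|_2^2\le\sigma^2/(1-q)+n^{o(1)}/N$.

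The hypotheses give $\varepsilon/(2s)\le\sigma^2\le1/s$, so the first claim follows. Moreover,
$$\mathrm E\|(1-q)h-\phi_i\|_2^2\le\big((1-q)-2(1-q)+1\big)\sigma^2+n^{o(1)}/N=q\sigma^2+n^{o(1)}/N .$$
Finally, $q=d/\lambda^2+O(1/\log n)$, and the at most $n/\log n$ held-out nodes each have error $\sigma^2$. ∎

**Proof of Lemma 4.6.** For one pair $(\Gamma,z)$, the number $Z_t(y)$ is within $\zeta$ of
$$\sum_{\nu':\,\Gamma\nu'=y}f(\nu')(-1)^{(z+t)\cdot\nu'} .$$
Fix $\nu$ and take $y=\Gamma\nu$. Each $\nu'\ne\nu$ appears in this sum with probability $2^{-b}$, and the signs are orthogonal over $z$. So the terms with $\nu'\ne\nu$ have a sum of expected modulus at most $2^{-b}\|p\|_1+2^{-b/2}\|h\|_2$.

Let $\kappa$ be the bound in the lemma. By Markov's inequality, with probability at least $0.9$ all $L+1$ numbers $Z_t(y)$ are within $\kappa$ of $f(\nu)(-1)^{(z+t)\cdot\nu}$. Suppose this happens. If $|f(\nu)|>\kappa$, every sign is correct, so $\nu$ is found and its value is within $\kappa$ of $f(\nu)$. If $|f(\nu)|\le\kappa$, its value is either $0$ or $(-1)^{z\cdot\nu}Z_0(y)$, and both are within $\kappa$ of $f(\nu)$.

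By Hoeffding's inequality, the median fails at $\nu$ with probability at most $e^{-3L}$. Take a union bound over the $2^L$ names. ∎

**Proof of Theorem 2.1.** Each row has squared error at most $2$, so we may work on the event that all the w.o.p. statements hold. Using the distinct names, regard $\theta_i$ and $f_i$ as functions on $\mathbb F_2^L$ that vanish at unused names. Let $\chi_u(a)=(-1)^{u\cdot\nu^a}$.

*Fourier coefficients.* By Theorems 4.3 and 4.4, $v_u$ is clean with content $\chi_u+O(L\Delta)$. We apply Lemma 4.2, together with $J\Theta_{\mathcal C}=\Phi-\mathbf 1(\bar\theta-\pi)^T$. For every regular or held-out node $i$, this gives
$$|x_i(u)-f_i^T\chi_u|\le(1+\varepsilon)^{-\ell_2/4}V^2+n^{o(1)}/\sqrt N\le1/V .$$

Let $f_i'=\mathrm{Decode}(x_i)$ and $\kappa_i=\min(1,\|f_i'-f_i\|_\infty)$. The pairs $(\Gamma,z)$ are independent of the core and the names, so Lemma 4.6 applies with $p=\pi$ and $h=f_i-\pi$. By Lemma 4.5 and $2^b\ge sL^4$,
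$$\frac1n\sum_i\mathrm E\,\kappa_i\le\frac{n^{o(1)}}N+\frac1V+O\Big(\frac1{sL}\Big)=O\Big(\frac{\sigma^2}{\log^2n}\Big). \tag{10}$$
The first term accounts for the irregular nodes.

*Projection.* The set in step 5 is convex and contains $\theta_i$. So
$$\|X_i-\theta_i\|_2^2\le\langle f_i'-\theta_i,X_i-\theta_i\rangle\le\|f_i-\theta_i\|_2\|X_i-\theta_i\|_2+2\|f_i'-f_i\|_\infty .$$
The left side is also at most $2$. Hence $\|X_i-\theta_i\|_2^2\le\|f_i-\theta_i\|_2^2+4\kappa_i$.

The projection satisfies $0\le X_i\le\max(f_i',0)$. So its entries at unused names are at most $\kappa_i$, and they sum to at most $1$. The columns of $X$ at unused names thus have total squared norm at most $\sum_i\kappa_i$.

*Choice of columns.* Match each unused name kept in step 6 with a true name that was dropped. The dropped column has no larger norm than the kept one. Adding the row constants is a Euclidean projection onto the simplex, and cannot increase the error. Therefore
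$$\min_\Pi\|\hat\Theta-\Theta\Pi\|_F\le\Big(\sum_i\|f_i-\theta_i\|_2^2+4\sum_i\kappa_i\Big)^{1/2}+2\Big(\sum_i\kappa_i\Big)^{1/2}.$$
Minkowski's inequality, Lemma 4.5 and (10) give $\mathrm{Err}(\hat\Theta)\le d/\lambda^2+O(1/\log n)$.

*Resources.* A product uses $O(\log n)$ groups. The algorithm performs $O(L\log n)$ products in sequence, so $T$ groups suffice.

Lin and Bil take $O(m+n)$ operations: form the unrestricted sums at each star center, then subtract the terms with coinciding indices. Multiplying by $M_\ell$ takes $O(\ell(m+n))$ operations, by passing messages along directed edges. There are $O(sL^6)$ queries, each needing at most $L$ products. The total cost is $O(sL^7\ell_1(m+n)\log n)$, which also dominates the naming, the decoding and the sorting of the sparse output. This is $O(s(m+n)\log^{16}n)$. ∎

## E The oracle lower bound

**Proof of Theorem 2.3.** Work in the $(K-1)$-dimensional affine hull of the simplex. The prior density vanishes on the boundary, so the van Trees inequality [12] gives
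$$\mathrm E\|\hat\theta_i-\theta_i\|_2^2\ge\frac{(K-1)^2}{I_0+I_1}.$$
Here $I_0$ is the expected squared norm of the prior's score, and $I_1$ is the expected trace of the Fisher information of the data.

The prior's score is the projection of $\big((\gamma-1)/\theta_{ia}\big)_a$ onto $\mathbf 1^\perp$. So
$$I_0=(\gamma-1)^2(K-1)\big(\mathrm E\theta_{i1}^{-2}-\mathrm E\theta_{i1}^{-1}\theta_{i2}^{-1}\big)=\frac{(K-1)(\alpha_0-1)(\alpha_0-2)}{\gamma-2}\le\frac{\gamma}{\gamma-2}\,(K-1)Ks .$$

The edge $A_{ij}$ contributes $(d\mu K/n)^2\|\phi_j\|_2^2/\big(P_{ij}(1-P_{ij})\big)$ to the trace. By convexity of $1/x$,
$$\frac{d}{nP_{ij}}\le1-\mu+\frac\mu K\sum_a\frac{\theta_{ja}}{\theta_{ia}} .$$
The right side has mean at most $\gamma/(\gamma-1)$ over $\theta_i$. Using $P_{ij}=o(1)$ and $\sigma^2=(K-1)/(Ks)$, we get
$$I_1\le(1+o(1))\,\frac{\gamma}{\gamma-1}\,(K-1)Ks\,\frac{\lambda^2}d .$$
Substituting the two bounds proves the theorem. ∎
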